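# A Threshold at δ = 1/n² for Private Learning over the Matrix Simplex

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain & Thakurta (2014) learn privately over the simplex, with only logarithmic dependence on the dimension $p$, by releasing a few samples from the entropy regularized risk minimizer. Over the matrix simplex the minimizer is a quantum state, and the same recipe says to release a few copies of it. We ask: *How private is this release, and can any other quantum release do better?*

We show that, up to logarithmic factors, the sample complexity of $(\epsilon,\delta)$-private learning to constant accuracy is
$$\min\{1/\sqrt{\epsilon\delta},\ p^{1/4}/\epsilon\}.$$
The main result is the lower bound. It allows the learner to release a quantum state of any dimension and to predict by any measurement.

With $n$ examples, $\epsilon=1$ and $\delta=n^{-a}$, polylogarithmically many examples therefore suffice when $a<2$, while $p^{1/4-o(1)}$ are necessary when $a>2$. For classical outputs, a stable learner can be made private, and $\delta$ can be driven down at polynomial cost. Our result shows that both principles fail for quantum outputs.

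## 1. Introduction

Most private learners protect a model by adding noise to it. Jain & Thakurta (2014) found another route for models in the probability simplex. They solve an entropy regularized problem, read the solution $\hat\theta$ as a distribution, and publish $m$ draws from it. The draws reveal little about any one record, yet they estimate any given bounded linear prediction to accuracy $1/\sqrt m$. The resulting risk bound is logarithmic in the dimension.

Without privacy, the logarithmic bound extends to the *matrix simplex*, the set of positive semidefinite matrices of trace one. This covers trace norm regularized prediction and the learning of quantum states from measurement records. The sampling algorithm extends too. In matrix notation, $m$ draws from $\hat\theta$ are the state $\hat\theta^{\otimes m}$, which can be prepared whether or not $\hat\theta$ is diagonal.

The privacy argument does not extend. In the diagonal analysis, a change of one record rescales each probability slightly. In general it may also rotate an eigenvector, by an angle of about $1/n$. This can put probability about $1/n^2$ on an outcome that was previously almost impossible, and no choice of $\epsilon$ accounts for such an outcome. So we ask: *Is this leak of size $1/n^2$ a defect of one algorithm, or is it the price of every quantum release whose sample size is nearly independent of the dimension?*

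We prove that it is the price of every such release. Let $n^*(p,\epsilon,\delta)$ be the number of examples needed for excess logistic risk $1/20$ when the learner may release a quantum state. Put $K=\min\{\sqrt{\epsilon/\delta},\,p^{1/4}\}$. For $\epsilon\le1$ and $K$ above an absolute constant, we show that
$$
\frac{K}{\epsilon\log\log K}\ \lesssim\ n^*(p,\epsilon,\delta)\ \lesssim\ \frac{\log p}{\epsilon}\,\min\Big\{\sqrt{\epsilon/\delta},\ p^{1/4}\log(2/\delta)\Big\}. \tag{1}
$$

**Contributions:**

1. We prove the lower bound in (1) against arbitrary quantum outputs (Theorem 4). The main tool is a noncommutative fingerprinting inequality (Lemma 4).
2. We show that the bound is tight up to logarithms in $p$ and $1/\delta$. The two branches are attained by matrix versions of the sampling and output perturbation algorithms studied by Jain & Thakurta (Section 4).
3. We deduce an exponential jump in sample complexity at $\delta=1/n^2$. This rules out quantum versions of the classical $\delta$-amplification and stability-to-privacy theorems (Section 6).

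## 2. Related Works

Private learning over the simplex has been sharpened since 2014 by Talwar et al. (2015), Asi et al. (2021) and Bassily et al. (2021). For the matrix simplex, $O(\log p)$ examples suffice without privacy (Aaronson, 2007; Kakade et al., 2012). Arunachalam et al. (2021) study private learning of quantum states with *classical* hypotheses. Using fingerprinting codes, they show that concentration of the hypothesis in a small ball does not yield privacy without a dependence on the domain size. Our stability notion is indistinguishability of the released objects, which classically does yield privacy (Bun et al., 2023; Kalavasis et al., 2023).

We use the standard definition of quantum differential privacy (Zhou & Ying, 2017; Hirche et al., 2023). Angrisani et al. (2022) observed that quantum encodings with large overlap are approximately private, and Theorem 1 is of this kind. Quantum advantages have been shown in the local model (Yoshida, 2026) and the two-party model (Alabi & Khabiboulline, 2026). Dasgupta et al. (2026) bound the information that a private quantum learner releases about its sample. None of these works gives a threshold in $\delta$ for learning.

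Classical fingerprinting bounds (Bun et al., 2014) apply to a quantum release when an accurate classical description can be measured from it. That is not available here, because the measurement may depend on the test point.

Our proof borrows several ideas. The hard instance is related to the vector-in-subspace problem (Raz, 1999) and to rorrelation (Tal, 2020). Reducing a distinguishing advantage to second derivatives along a Gaussian path follows Raz & Tal (2019) and Bansal & Sinha (2021). Writing a derivative as a sum of per-record correlations is the score attack of Cai et al. (2020). The Fourier representation used in Lemma 4 is a standard device for Schur multipliers.

## 3. Background and Problem Formulation

**Risk minimization:** Let $\mathcal C=\{\theta\in\mathbb R^{p\times p}:\theta\succeq0,\ \operatorname{tr}\theta=1\}$. An example is a pair $(X,y)$, where $X$ is real symmetric with operator norm at most one. The loss $\ell(u;y)$ is convex and 1-Lipschitz in $u$, and
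$$R(\theta)=\mathbb E\,\ell(\operatorname{tr}\theta X;y).$$
Diagonal matrices give the usual simplex problem. The lower bounds use the logistic loss $\log(1+e^{-yu})$ with $y=\pm1$.

**Learners:** A *state* is a complex positive semidefinite matrix of trace one. A learner maps a data set $D$ of $n$ examples to a state $M(D)$, whose dimension is finite but otherwise unrestricted. It also fixes, independently of $D$, a measurement with real outcomes for each $X$. The outcome is the prediction.

The learner's risk is its expected loss on a fresh example, averaged also over the i.i.d. data set. Its excess risk is this quantity minus $\min_{\mathcal C}R$. Classical learners with finite range are those for which every $M(D)$ is diagonal. All maps are assumed measurable.

**Definition 1 (Differential privacy).** *A learner is $(\epsilon,\delta)$-private if, for all $D,D'$ differing in one example and all $0\preceq E\preceq I$,*
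$$\operatorname{tr}EM(D)\le e^\epsilon\operatorname{tr}EM(D')+\delta.$$

Equivalently, $M(D)\preceq e^\epsilon M(D')+\Delta$ for some $\Delta\succeq0$ with $\operatorname{tr}\Delta\le\delta$.

**Choice of privacy parameters:** We take $0<\epsilon\le1$ and $0<\delta<1$. A common requirement is $\delta\ll1/n$. Jain & Thakurta ask for $\delta=o(1/n^2)$. For our problem, the sample sizes under these two conventions can differ exponentially.

**Assumptions and notation:** We write $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ for the trace, Frobenius and operator norms, and $|\cdot|$ for Euclidean length. The symbol $\lesssim$ hides an absolute constant. We use three standard facts.

- **(F1)** On positive definite matrices, $S^{1/2}$ is operator increasing, $S^{-1/2}$ is operator decreasing, and $\operatorname{tr}S^{1/2}$ is concave. The first and third statements extend to $S\succeq0$.
- **(F2)** For $S,T\succeq0$, $\|S^{1/2}-T^{1/2}\|_2^2\le\|S-T\|_1$ (Powers & Størmer, 1970).
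- **(F3)** If $YY^*\preceq ZZ^*$, then $Y=ZC$ for some $C$ with $\|C\|_\infty\le1$ (Douglas, 1966).

The Bessel and Efron–Stein inequalities are applied to matrices entry by entry.

## 4. Private Risk Minimization over the Matrix Simplex

Both algorithms start from
$$\hat\theta=\arg\min_{\theta\in\mathcal C}\ \sum_{j=1}^n\ell(\operatorname{tr}\theta X_j;y_j)+\lambda\operatorname{tr}(\theta\log\theta). \tag{2}$$
The proofs for this section are in Appendix A.

### 4.1. Releasing Copies

The first algorithm releases $M(D)=\hat\theta^{\otimes m}$. To predict at $X$, it measures the observable $X$ on each copy and averages the outcomes. On diagonal data this is the sampling algorithm of Jain & Thakurta.

**Theorem 1 (Privacy guarantee).** *If $\lambda\ge2\sqrt{m/(\epsilon\delta)}$, then releasing $\hat\theta^{\otimes m}$ is $(\epsilon,\delta)$-private.*

**Theorem 2 (Utility guarantee).** *The excess risk is at most*
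$$\frac{\lambda\log p}{n}+\frac2\lambda+\frac1{\sqrt m}.$$
*In particular, $n=O\big(\log p/(\alpha^2\sqrt{\epsilon\delta})\big)$ examples suffice for $(\epsilon,\delta)$-privacy and excess risk $\alpha\le1$.*

### 4.2. Output Perturbation of the Square Root

For smaller $\delta$ we use a private analogue of Raz's (1999) protocol. Let $Z,Z'$ be independent standard Gaussian $p\times m$ matrices, and put
$$W=\hat\theta^{1/2}Z+p^{-1/4}Z',\qquad \theta_{priv}=WW^\top/m-p^{-1/2}I .$$
The prediction at $X$ is $\operatorname{tr}\theta_{priv}X$. Rounding $\theta_{priv}$ to a finite grid preserves privacy and changes the risk arbitrarily little.

**Theorem 3.** *With suitable $m$ and $\lambda$, this algorithm is $(\epsilon,\delta)$-private and has excess risk at most $\alpha\le1$ using*
$$n=O\big(p^{1/4}\log p\,\log(2/\delta)/(\alpha^2\epsilon)\big)$$
*examples.*

## 5. A Lower Bound for Every Quantum Release

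**Theorem 4.** *There are absolute constants $c,K_0>0$ with the following property. Suppose $K=\min\{\sqrt{\epsilon/\delta},p^{1/4}\}\ge K_0$. If an $(\epsilon,\delta)$-private learner on $n$ examples has excess logistic risk at most $1/20$ on every distribution, then*
$$n\ge\frac{cK}{\epsilon\log\log K}\qquad\text{and}\qquad n\ge\frac c\epsilon\min\{\sqrt{\epsilon/\delta},\,p^{1/6}\}.$$

The second inequality has a weaker power of $p$, but it loses no logarithm in the $\delta$ term.

**Proof Idea:** The data depend on a hidden vector $v$. We approximate the expected released state by $A(v)^2$, where $A$ has derivatives bounded independently of $p$. Successful prediction then forces
$$\sum_{k,l}V_{kl}\,\partial_kA\,\partial'_lA$$
to have constant trace norm, for a random contraction $V$.

If the derivatives commuted, cancellation would make this sum $O(n^2/\sqrt p)$. For general matrices there need be no cancellation. We show that privacy restores it, apart from a component of the derivative with Frobenius norm about $n\sqrt\delta$. That component contributes about $n^2\delta$.

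We first remove $\epsilon$. Call the risk under $\bar\ell=\min\{\ell,2\log2\}$ the *clipped risk*. The following reduction uses standard resampling and generalization arguments, and is proved in Appendix B.

**Lemma 1.** *A learner as in Theorem 4 yields a $(1,\delta/\epsilon)$-private learner on $\lceil100\epsilon n\rceil+1$ examples. On every distribution, its clipped risk is at most $e^{0.03}(\min_{\mathcal C}R+1/20)+2\delta/\epsilon$.*

### 5.1. The Hard Distributions

Let $d\le p/2$ be large, and draw $v=(v',v'')\sim\mathcal N(0,I_{2d})$. An example from $Dist_v$ is generated as follows.

1. Draw $z=(z',z'')=v+g$ with $g\sim\mathcal N(0,I_{2d})$. Put $\hat a=z'/|z'|$ and $\hat b=z''/|z''|$.
2. Draw a uniform sign $y$. Draw a Haar orthogonal $d\times d$ matrix $O$ conditioned on $O\hat b=y\hat a$.
3. Output $y$ and $X=\begin{pmatrix}0&O\\O^\top&0\end{pmatrix}$, padded with zeros to size $p$.

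Call a random real $d\times d$ matrix $V$ *isotropic* if $\|V\|_\infty\le1$ and
$$\mathbb E\Big\|\sum_{k,l}V_{kl}H_{kl}\Big\|_2^2\le\frac1{d-1}\sum_{k,l}\|H_{kl}\|_2^2 \tag{3}$$
for all fixed matrices $H_{kl}$. It suffices to check (3) for real scalars.

Let $P_a,P_b$ be the projections onto $\hat a^\perp,\hat b^\perp$. Suppose the law of an orthogonal matrix $O$ is invariant under left multiplication by orthogonal maps fixing $\hat a$, and under right multiplication by those fixing $\hat b$. Then $P_aOP_b$ is isotropic. Indeed, in orthonormal bases of $\hat a^\perp$ and $\hat b^\perp$, its $(d-1)^2$ entries are centered and uncorrelated, have equal variances, and have squares summing to at most $d-1$.

Now let $\hat v',\hat v''$ be the directions of $v',v''$, and let $w=(\hat v',\hat v'')/\sqrt2$. Then
$$y\operatorname{tr}(ww^\top X)=\langle\hat v',\hat a\rangle\langle\hat v'',\hat b\rangle+y\,\hat v'^\top P_aOP_b\hat v''.$$
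As $d\to\infty$, the first term tends to $1/2$ in probability. The second has second moment at most $1/(d-1)$. The left side is bounded and $\log(1+e^{-1/2})<0.475$, so for large $d$,
$$\mathbb E_v\min_{\mathcal C}R\le0.48. \tag{4}$$

Write $\partial_k$ and $\partial'_l$ for derivatives in the coordinates of $v'$ and $v''$.

**Lemma 2.** *Let $\Phi(v)$ be a smooth Hermitian matrix function, bounded together with its first two derivatives. Suppose that for every $v$ and every isotropic $V$,*
$$\mathbb E_V\Big\|\sum_{k,l}V_{kl}\,\partial_k\partial'_l\Phi(v)\Big\|_1\le\eta .$$
*Then, for every Hermitian function $F$ with $\|F(O)\|_\infty\le1$,*
$$\big|\mathbb E[\operatorname{tr}F(O)\Phi(v)\mid y=1]-\mathbb E[\operatorname{tr}F(O)\Phi(v)\mid y=-1]\big|\le2\eta.$$

*Proof.* Given $z$, the vector $v$ is distributed as $z/2+\xi$ with $\xi\sim\mathcal N(0,I/2)$. The lengths $r'=|z'|$ and $r''=|z''|$ are independent of $(\hat a,\hat b)$. Hence $\mathbb E[\Phi(v)\mid\hat a,\hat b,O,y]=\phi(\hat a,\hat b)$, where
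$$\phi(a,b)=\mathbb E_{r',r'',\xi}\ \Phi\Big(\tfrac12\big(r'a/|a|,\ r''b/|b|\big)+\xi\Big).$$

Take a Haar matrix $O$ and standard Gaussian vectors $b,h$, all independent. For $t\in[-1,1]$ put
$$a=tOb+\sqrt{1-t^2}\,h,\qquad f(t)=\mathbb E\operatorname{tr}F(O)\phi(a,b).$$
The function $f$ is continuous, and $f(\pm1)$ are the two expectations in the lemma.

For $|t|<1$, the density $q_t$ of $(a,b)$ given $O$ satisfies $\partial_tq_t=\sum O_{kl}\partial_{a_k}\partial_{b_l}q_t$. We integrate by parts once in $a$ and once in $b$. This is valid because the derivatives of $\phi$ that occur are $O(1/|a|)$ and $O(1/(|a||b|))$, which are locally integrable. The chain rule gives
$$f'(t)=\mathbb E\Big[\frac{r'r''}{4|a||b|}\operatorname{tr}\Big(F(O)\sum_{k,l}(P_aOP_b)_{kl}\,\partial_k\partial'_l\Phi\Big)\Big].$$
Here $\Phi$ is differentiated at a point determined by $(a,b,r',r'',\xi)$.

Given these variables, $O$ has density proportional to $\exp(t\,a^\top Ob/(1-t^2))$ with respect to Haar measure. So $P_aOP_b$ is isotropic. Also $\mathbb E\,r'r''\le2d$ and $\mathbb E(|a||b|)^{-1}\le1/(d-2)$. Therefore $|f'(t)|\le\eta$ for $d\ge4$. □

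### 5.2. Averaging the Square Root

Through Section 5.4, $M$ denotes a $(1,\delta)$-private learner on $n$ examples. In this subsection and the next we assume
$$n^2\delta\le1/400,\qquad n^2\le\sqrt d. \tag{5}$$

Let $N=100n^2$ and $\gamma=n/N$, and draw $z_j=v+g_j$ independently for $j\le N$. Choose a uniform ordered tuple of $n$ distinct indices, generate examples from the corresponding $z_j$, and apply $M$. Let $\rho=\rho(z_1,\dots,z_N)$ be the resulting state, averaged over the tuple and the example generation. Then $\bar\rho(v)=\mathbb E[\rho\mid v]$ is the expected output of $M$ on $Dist_v$.

Write $\rho=\sigma_j+\tau_j$, where $\tau_j$ collects the tuples containing $j$. Thus $\operatorname{tr}\tau_j=\gamma$. We need only the following properties.

- **(P1)** $\sigma_j$ does not depend on $g_j$.
- **(P2)** $\sum_j\tau_j\preceq n\rho$.
- **(P3)** $\tau_j\preceq3\gamma\sigma_j+\Delta_j$, where $\Delta_j\succeq0$ and $\operatorname{tr}\Delta_j\le\gamma\delta$.

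Property (P1) is immediate, and (P2) holds with equality because every tuple has $n$ members. For (P3), take a uniform tuple containing $j$ and replace $j$ by a uniform unused index. The result is a uniform tuple avoiding $j$. So the states $\tau_j/\gamma$ and $\sigma_j/(1-\gamma)$ satisfy the privacy inequality, and $e/(1-\gamma)\le3$.

Define $A(v)=\mathbb E[\rho^{1/2}\mid v]$. It is a Gaussian average of a bounded function, so it is smooth with bounded derivatives.

**Lemma 3.** *For every $v$, we have $A^2\preceq\bar\rho$ and $\operatorname{tr}A^2\ge0.95$. Moreover,*
$$\sum_k\|\partial_kA\|_2^2\le N,\qquad\sum_l\|\partial'_lA\|_2^2\le N,\qquad\sum_{k,l}\|\partial_k\partial'_lA\|_2^2\le N^2.$$

*Proof.* By (F1) and (P3),
$$0\preceq\rho^{1/2}-\sigma_j^{1/2}\preceq\big((1+3\gamma)\sigma_j+\Delta_j\big)^{1/2}-\sigma_j^{1/2}.$$
By (F2), the right side has Frobenius norm at most $\sqrt{\gamma\delta}+3\gamma/2$. The matrix $\bar\rho-A^2=\mathbb E(\rho^{1/2}-A)^2$ is positive semidefinite. By Efron–Stein and (P1), its trace is at most
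$$N(2\gamma\delta+4.5\gamma^2)=2n\delta+0.045\le0.05.$$

Let $(\bar g,\bar g')=\sum_jg_j$. Differentiating the Gaussian density gives
$$\partial_kA=\mathbb E[\bar g_k\rho^{1/2}],\qquad\partial'_lA=\mathbb E[\bar g'_l\rho^{1/2}],\qquad\partial_k\partial'_lA=\mathbb E[\bar g_k\bar g'_l\rho^{1/2}]. \tag{6}$$
Since $\|\rho^{1/2}\|_2=1$, Bessel's inequality gives the remaining claims. □

### 5.3. A Noncommutative Fingerprinting Inequality

For tuples $Q=(Q_1,\dots,Q_d)$ of matrices of the same size as $\rho$, write $\langle Q,H\rangle=\sum_k\operatorname{tr}Q_k^*H_k$ and $\|Q\|^2=\langle Q,Q\rangle$. Define
$$\Omega(\omega)=\sum_kQ_k^*\omega Q_k,\qquad\nu(Q)=\max_{\omega\text{ a state}}\operatorname{tr}\,\Omega(\omega)^{1/2}.$$

Taking $\omega$ proportional to $Q_kQ_k^*$ for the largest $Q_k$ shows that $\nu(Q)\ge\|Q\|/\sqrt d$. Equality holds for $Q_k=e_ke_0^*$, a tuple that rotates one vector into $d$ orthogonal directions. The next lemma says that a private learner can move in this manner only by spending $\delta$.

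**Lemma 4.** *Let $H$ be either $(\partial_kA(v))_k$ or $(\partial'_lA(v))_l$, and let $L=\log\log d$. For every tuple $Q$,*
$$|\langle Q,H\rangle|\lesssim Ln\,\nu(Q)+Ln\sqrt\delta\,\|Q\|, \tag{7}$$
$$|\langle Q,H\rangle|\lesssim n^2\nu(Q)+n\sqrt\delta\,\|Q\|. \tag{8}$$

*Proof.* The two choices of $H$ are treated identically, so take the first. Normalize $\|Q\|=1$ and write $\nu=\nu(Q)$. For a vector $g$, let $Q(g)$ be the linear combination of $Q_1,\dots,Q_d$ whose coefficients are the first $d$ coordinates of $g$. By (6),
$$\langle Q,H\rangle=\sum_j\mathbb E\operatorname{tr}\big(Q(g_j)^*\rho^{1/2}\big). \tag{9}$$
For a fixed matrix $T$ and a standard Gaussian $g$, the concavity in (F1) gives
$$\mathbb E\|T^*Q(g)\|_1\le\operatorname{tr}\,\Omega(TT^*)^{1/2}\le\|T\|_2\,\nu. \tag{10}$$

*Step 1: regularization.* Let $\omega_0$ be the state proportional to the identity. Add the fixed matrix
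$$\frac1{2d^2}\Big(\omega_0+\sum_kQ_kQ_k^*\Big)$$
to $\rho$ and to every $\sigma_j$, keeping the same names. By (F2) and (5), this changes (9) by at most $\sqrt N/d\lesssim d^{-1/2}\le\nu$.

The identity $\rho=\sigma_j+\tau_j$ and properties (P1)–(P3) still hold. Now $\rho$ and $\sigma_j$ are invertible and have trace at most 2. In addition,
$$Q(g)Q(g)^*\preceq|g|^2\sum_kQ_kQ_k^*\preceq2d^2|g|^2\sigma_j. \tag{11}$$

*Step 2: the main estimate.* We claim that for every real $t$,
$$S(t):=\sum_j\mathbb E\Big|\operatorname{tr}\big(Q(g_j)^*\sigma_j^{it}\,\tau_j\,\rho^{-1/2-it}\big)\Big|\lesssim n\nu+n\sqrt\delta. \tag{12}$$

Put $J_j=\tau_j^{1/2}\rho^{-1/2-it}$. From $\tau_j\preceq\rho$ and (P2),
$$\|J_j\|_\infty\le1,\qquad\sum_jJ_j^*J_j\preceq nI. \tag{13}$$
Apply (F3) to (P3), with the block row $Z=[\sqrt{3\gamma}\,\sigma_j^{1/2},\ \Delta_j^{1/2}]$. The unitary $\sigma_j^{it}$ commutes with $\sigma_j^{1/2}$, so
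$$\sigma_j^{it}\tau_j^{1/2}=\sqrt{3\gamma}\,\sigma_j^{1/2}C_j+Y_j,\qquad\|C_j\|_\infty\le1,\quad\|Y_j\|_2\le\sqrt{\gamma\delta}.$$
Consequently,
$$S(t)\le\sqrt{3\gamma}\sum_j\mathbb E\|\sigma_j^{1/2}Q(g_j)J_j^*\|_1+\sqrt{\gamma\delta}\sum_j\mathbb E\|Q(g_j)J_j^*\|_2. \tag{14}$$

Consider the first sum. Both $\Omega(\rho)$ and $\Omega(\sigma_j)$ have kernel $\bigcap_k\ker Q_k$. We take inverses on its orthogonal complement. By Hölder's inequality,
$$\|\sigma_j^{1/2}Q(g_j)J_j^*\|_1\le\|\sigma_j^{1/2}Q(g_j)\Omega(\rho)^{-1/4}\|_2\ \|\Omega(\rho)^{1/4}J_j^*\|_2 .$$
Since $\Omega(\rho)\succeq\Omega(\sigma_j)$, the square of the first factor is at most
$$\operatorname{tr}\big(Q(g_j)^*\sigma_jQ(g_j)\,\Omega(\sigma_j)^{-1/2}\big).$$
By (P1), its mean over $g_j$ is $\operatorname{tr}\Omega(\sigma_j)^{1/2}\le\sqrt2\,\nu$. By (13), the squares of the second factors sum to at most $n\operatorname{tr}\Omega(\rho)^{1/2}\le\sqrt2\,n\nu$. By Cauchy–Schwarz, the first term of (14) is at most
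$$\sqrt{3\gamma}\sqrt{2Nn}\,\nu=\sqrt6\,n\nu.$$

For the second sum, let $h,h'$ be independent standard Gaussians. The vectors $g_\pm=(h\pm h')/\sqrt2$ are also independent standard Gaussians, and
$$Q(g_+)^*Q(g_+)-Q(g_-)^*Q(g_-)=Q(h)^*Q(h')+Q(h')^*Q(h).$$
Jensen's inequality and (10) therefore give
$$\mathbb E\|Q(g)^*Q(g)-\Omega(I)\|_1\le2\,\mathbb E\|Q(h')^*Q(h)\|_1\le2\nu.$$
Using $\operatorname{tr}\Omega(I)=1$ and both parts of (13), we obtain
$$\sum_j\mathbb E\|Q(g_j)J_j^*\|_2^2=\sum_j\mathbb E\operatorname{tr}\big(J_j^*J_j\,Q(g_j)^*Q(g_j)\big)\le n+2N\nu.$$
So the second term of (14) is at most
$$\sqrt{\gamma\delta N(n+2N\nu)}=n\sqrt\delta\sqrt{1+2\nu/\gamma}\le n\sqrt\delta+N\sqrt\delta\,\nu.$$
By (5), $N\sqrt\delta\le5n$. This proves (12).

*Step 3: proof of (8).* Write
$$\rho^{1/2}=\tau_j\rho^{-1/2}+\sigma_j^{1/2}\big(\sigma_j^{1/2}\rho^{-1/2}\big).$$
The matrix in parentheses is a contraction. By (P1) and (10), the sum in (9) has absolute value at most $S(0)+\sqrt2N\nu$. This gives (8).

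*Step 4: proof of (7).* By (P1), we may replace $\rho^{1/2}$ in the $j$-th term of (9) by $G_j=\rho^{1/2}-\sigma_j^{1/2}$. This matrix satisfies
$$\sigma_j^{1/2}G_j+G_j\rho^{1/2}=\tau_j.$$
Index rows by an eigenbasis of $\sigma_j^{1/2}$ and columns by an eigenbasis of $\rho^{1/2}$. At a position with eigenvalues $x$ and $x'$, the entry of $G_j$ is the entry of $\tau_j$ divided by $x+x'$. With $s=d^{-3}$,
$$\frac1{x+x'}=\frac{\psi(\log(x/x'))}{x'}+\frac s{x+sx'},\qquad\psi(u)=\frac1{1+e^u}-\frac1{1+e^u/s}. \tag{15}$$

The function $\psi$ is the convolution of the logistic density with the indicator of an interval of length $3\log d$. Its Fourier transform therefore obeys
$$|\hat\psi(t)|\le\frac{\pi t}{\sinh\pi t}\min\{3\log d,\ 2/|t|\},$$
and so $\int|\hat\psi|\lesssim L$. By Fourier inversion, the first term of (15) contributes the matrix
$$\frac1{2\pi}\int\hat\psi(t)\,\sigma_j^{it/2}\,\tau_j\,\rho^{-1/2-it/2}\,dt$$
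to $G_j$. By (12), its total contribution to (9) is $O(Ln\nu+Ln\sqrt\delta)$.

The second term of (15) is at most $s\cdot(x'/x)\cdot(1/x')$. By Cauchy–Schwarz over the entries, its contribution for one $j$ is at most
$$s\,\|\sigma_j^{-1/2}Q(g_j)\rho^{1/2}\|_2\,\|\tau_j\rho^{-1/2}\|_2\le2sd\,|g_j|.$$
Here we used (11), $\operatorname{tr}\rho\le2$ and $\|\tau_j\rho^{-1/2}\|_2\le\|\tau_j^{1/2}\|_2\le1$. Taking expectations and summing gives $O(Nd^{-3/2})=O(1/d)=O(\nu)$. This proves (7). □

The next lemma converts these inequalities into cancellation.

**Lemma 5.** *Suppose two tuples $H,H'$ of Hermitian matrices both satisfy $|\langle Q,\cdot\rangle|\le r\,\nu(Q)+\beta\|Q\|$ for all $Q$. Then, for every isotropic $V$,*
$$\mathbb E\Big\|\sum_{k,l}V_{kl}H_kH'_l\Big\|_1\le\frac{r(\|H'\|+\beta)}{\sqrt{d-1}}+\beta^2.$$

*Proof.* Let $\mathcal G$ be the convex hull of the tuples $(TB_k)_k$ with $\|T\|_2\le1$ and $\sum_kB_k^*B_k\preceq I$. It is compact. For fixed $T$, the maximum of $\operatorname{Re}\sum_k\operatorname{tr}Q_k^*TB_k$ is the trace norm of the block column $(T^*Q_k)_k$, which equals $\operatorname{tr}\Omega(TT^*)^{1/2}$. Thus $\nu$ is the support function of $\mathcal G$. By the separation theorem,
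$$H=rP+E,\qquad H'=rP'+E',\qquad P,P'\in\mathcal G,\quad\|E\|,\|E'\|\le\beta.$$

For any tuple $Y$, Hölder's inequality and (3) give
$$\mathbb E\Big\|\sum V_{kl}TB_kY_l\Big\|_1\le\Big(\frac1{d-1}\sum_{k,l}\|B_kY_l\|_2^2\Big)^{1/2}\le\frac{\|Y\|}{\sqrt{d-1}}.$$
By convexity, the same bound holds with any member of $\mathcal G$ in place of $(TB_k)_k$.

Since $H'_l$ is Hermitian,
$$H_kH'_l=rP_kH'_l+rE_kP_l'^*+E_kE_l'^*.$$
The preceding bound applies to the first term. It also applies to the adjoint of the second, because $V^\top$ is isotropic. The third term sums to
$$[E_1\cdots E_d]\,(V\otimes I)\,[E'_1\cdots E'_d]^*,$$
whose trace norm is at most $\beta^2$. □

### 5.4. Proof of the Lower Bound

**Proposition 1.** *Let $d$ be sufficiently large. Suppose the clipped risk of $M$ on $Dist_v$, averaged over $v$, is at most $0.6$. Then*
$$(\log\log d)^2\,n^2(\delta+d^{-1/2})\gtrsim1\qquad\text{and}\qquad n^2\delta+n^3d^{-1/2}\gtrsim1.$$

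*Proof.* Both conclusions hold if (5) fails, so assume (5). Take $\Phi=A^2$. Then
$$\partial_k\partial'_l\Phi=A\,(\partial_k\partial'_lA)+\partial_kA\,\partial'_lA+\text{their adjoints}.$$
Sum against an isotropic $V$. The first term has expected trace norm at most $N/\sqrt{d-1}$, by $\|A\|_2\le1$, (3) and Lemma 3. The second is bounded by Lemmas 4 and 5, with $\|H'\|\le\sqrt N$. Hence Lemma 2 applies with
$$\eta\lesssim\min\big\{L^2n^2(\delta+d^{-1/2}),\ n^2\delta+n^3d^{-1/2}\big\}. \tag{16}$$

Let $F_y(O)$ be the integral of $\bar\ell(\cdot;y)$ against the learner's measurement at $X$. Since $\bar\ell(u;1)+\bar\ell(u;-1)\ge2\log2$ for every $u$,
$$0\preceq F_y\preceq(2\log2)I,\qquad F_1+F_{-1}\succeq(2\log2)I.$$
The average clipped risk is $\mathbb E\operatorname{tr}F_y(O)\bar\rho(v)$. By Lemma 3 and then Lemma 2, it is at least
$$
\begin{aligned}
\mathbb E\operatorname{tr}F_yA^2&\ge\tfrac12\,\mathbb E[\operatorname{tr}(F_1+F_{-1})A^2\mid y=1]-2\eta\log2\\
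&\ge(0.95-2\eta)\log2 .
\end{aligned}
$$
This is at most $0.6$ only if $\eta\ge1/25$. Now apply (16). □

*Proof of Theorem 4.* Lemma 1 gives a $(1,\delta')$-private learner on $n'\le100\epsilon n+2$ examples, where $\delta'=\delta/\epsilon\le K^{-2}$. By (4), its average clipped risk is at most $0.53\,e^{0.03}+2K^{-2}\le0.6$.

The first inequality of Proposition 1, with $d=\lfloor K^4/2\rfloor$, gives $n'\gtrsim K/\log\log K$. The second, with $d=\lfloor p/2\rfloor$, gives $n'\gtrsim\min\{\sqrt{\epsilon/\delta},p^{1/6}\}$. For large $K_0$, the additive 2 in $n'$ is absorbed in both bounds. □

**Remark:** If all outputs are diagonal, applying (3) to each diagonal entry bounds the sum in Lemma 5 by $N/\sqrt{d-1}$. Lemma 3 uses only $n\delta\le1/400$. For classical outputs, the argument thus gives $n\gtrsim\min\{1/\delta,\,p^{1/4}/\epsilon\}$. The threshold at $1/n^2$ comes entirely from noncommutativity.

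## 6. Consequences

In this section $\epsilon=1$, the dimension $p$ is large, and the target is excess logistic risk $1/20$.

**Corollary 1 (Threshold).** *Fix $a>0$ and require $\delta=n^{-a}$.*

- *If $a<2$, then $O_a\big((\log p)^{2/(2-a)}\big)$ examples suffice.*
- *If $a>2$, then $\Omega(p^{1/4}/\log\log p)$ examples are necessary, and $O_a(p^{1/4}\log^2p)$ suffice.*

*Moreover, there is an absolute $c_0>0$ such that $\delta\le c_0/n^2$ already forces $n=\Omega(p^{1/6})$.*

*Proof.* The upper bounds follow from Theorems 1–3.

Even without privacy, $n=\Omega(\log p)$ is necessary. To see this, take $k=\lfloor\log_2p\rfloor$ diagonal sign matrices on which the vertices of the simplex realize every labeling. Under the uniform distribution on these matrices and a random labeling, the risk is at least $(1-n/k)\log2$, while the optimum is $\log(1+1/e)$.

So $n\to\infty$ with $p$, and Theorem 4 applies. If $a>2$, its first inequality excludes $K=n^{a/2}$, and hence $K=p^{1/4}$. The last claim follows from its second inequality with $c_0<c^2$. □

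Call a learner *$\kappa$-stable* if $\mathbb E\|M(D)-M(D')\|_1\le\kappa$ whenever $D,D'$ are independent samples from the same distribution. For a small constant $\kappa$, a classical stable learner with finite range can be made $(1,\delta)$-private with a sample overhead polylogarithmic in $1/\delta$ (Bun et al., 2023; Kalavasis et al., 2023).

The subsampling argument of Lemma 3 makes any learner with $\delta\ll1/n$ stable at quadratic cost. Classically, therefore, $\delta$ can be reduced from $n^{-1.01}$ to any inverse polynomial at polynomial cost. By Corollary 1, for quantum outputs even the step from $n^{-1.99}$ to $n^{-2.01}$ can cost $\exp(n^{\Omega(1)})$ examples. The next corollary identifies the part of the classical argument that fails.

**Corollary 2 (Stability does not give privacy).** *For all fixed $\alpha,\kappa>0$, there is a $\kappa$-stable learner with excess risk at most $\alpha$ on $O(\log^2p)$ examples. Every $(1,n^{-3})$-private learner with excess logistic risk $1/20$ needs $p^{1/4-o(1)}$ examples.*

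*Proof.* Release $m=\lceil9/\alpha^2\rceil$ copies with $\lambda=\alpha n/(3\log p)$. Theorem 2 gives the risk bound. For independent samples, Efron–Stein and inequality (18) of Appendix A give
$$\mathbb E\|M(D)^{1/2}-M(D')^{1/2}\|_2^2\le2mn/\lambda^2=O_\alpha(\log^2p/n).$$
Stability follows because $\|\rho-\rho'\|_1\le2\|\rho^{1/2}-\rho'^{1/2}\|_2$ for states. The second claim is Corollary 1. □

## 7. Discussion

The bounds in (1) concern constant accuracy and differ by logarithmic factors, including $\log(1/\delta)$. They do not determine the dependence on the accuracy, or the sample complexity of pure privacy.

Unlike a classical model, a released state cannot be copied and is disturbed by use. This limits the algorithm of Section 4.1. It strengthens Theorem 4, which holds even if the release has to support only one prediction.

Finally, our threshold is proved for one family of problems. It remains open whether some other learning problem has a threshold at $\delta=n^{-a}$ with $a>2$, or whether $\delta$ can always be reduced at polynomial cost once it is below $1/n^2$.

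## Appendix A. Proofs for Section 4

Let $\hat\theta,\hat\theta'$ solve (2) on neighboring data sets. Both are positive definite, since entropy has infinite slope at the boundary of $\mathcal C$. Write $\mathrm{KL}(\theta\|\theta')=\operatorname{tr}\theta(\log\theta-\log\theta')$.

By first-order optimality, the objective at any $\theta\in\mathcal C$ exceeds its minimum by at least $\lambda\,\mathrm{KL}(\theta\|\hat\theta)$. Add this inequality for the two data sets. Together with the quantum Pinsker inequality, this gives
$$\|\hat\theta-\hat\theta'\|_1^2\le\mathrm{KL}(\hat\theta\|\hat\theta')+\mathrm{KL}(\hat\theta'\|\hat\theta)\le\frac2\lambda\|\hat\theta-\hat\theta'\|_1. \tag{17}$$
Hence $\|\hat\theta-\hat\theta'\|_1\le2/\lambda$. One of the two divergences, say the first, is at most $2/\lambda^2$.

Let $(x_k,u_k)$ and $(x'_l,u'_l)$ be the eigenpairs of $\hat\theta$ and $\hat\theta'$. By Jensen's inequality,
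$$\operatorname{tr}\hat\theta^{1/2}\hat\theta'^{1/2}=\sum_{k,l}x_k\langle u_k,u'_l\rangle^2\sqrt{x'_l/x_k}\ge e^{-\mathrm{KL}(\hat\theta\|\hat\theta')/2}\ge e^{-1/\lambda^2}.$$
This trace is multiplicative under tensor powers, so for every $m\ge1$,
$$\big\|(\hat\theta^{\otimes m})^{1/2}-(\hat\theta'^{\otimes m})^{1/2}\big\|_2^2\le2m/\lambda^2. \tag{18}$$

*Proof of Theorem 1.* For $0\preceq E\preceq I$ we have $\operatorname{tr}E\rho=\|E^{1/2}\rho^{1/2}\|_2^2$. By (18),
$$\operatorname{tr}EM(D)\le\Big(\sqrt{\operatorname{tr}EM(D')}+\frac{\sqrt{2m}}\lambda\Big)^2\le(1+\epsilon)\operatorname{tr}EM(D')+\frac{4m}{\epsilon\lambda^2}.\qquad\square$$

*Proof of Theorem 2.* The regularizer takes values in $[-\lambda\log p,0]$, so the excess empirical risk of $\hat\theta$ is at most $\lambda\log p/n$. By (17), replacing one example changes the loss at any point by at most $2/\lambda$. This bounds the expected generalization gap (Bousquet & Elisseeff, 2002).

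The prediction has mean $\operatorname{tr}\hat\theta X$ and variance at most $1/m$, which costs at most $1/\sqrt m$. For the last claim, take $m=\lceil16/\alpha^2\rceil$ and $\lambda=2\sqrt{m/(\epsilon\delta)}$. □

*Proof of Theorem 3.* Fix neighboring data sets. By (18) for one copy and Gaussian concentration, with probability at least $1-\delta/2$ over $Z$,
$$\|(\hat\theta^{1/2}-\hat\theta'^{1/2})Z\|_2\le\frac{\sqrt2}\lambda\Big(\sqrt m+\sqrt{2\log(2/\delta)}\Big).$$
Given such a $Z$, the matrix $W$ is the output of a Gaussian mechanism with standard deviation $p^{-1/4}$. It satisfies the $(\epsilon,\delta/2)$ privacy inequality for $\lambda=Cp^{1/4}\sqrt m\log(2/\delta)/\epsilon$, with $C$ an absolute constant. Averaging over $Z$ proves privacy.

The columns of $W$ are independent $\mathcal N(0,\Sigma)$ vectors, where $\Sigma=\hat\theta+p^{-1/2}I$ satisfies $\|\Sigma\|_2\le2$. The prediction therefore has mean $\operatorname{tr}\hat\theta X$ and variance $2\operatorname{tr}(\Sigma X\Sigma X)/m\le8/m$. As in Theorem 2, the excess risk is at most
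$$\lambda\log p/n+2/\lambda+\sqrt{8/m}.$$
Take $m$ to be a large constant multiple of $1/\alpha^2$. □

## Appendix B. Proof of Lemma 1

Let $n'=\lceil100\epsilon n\rceil+1$. Given $n'$ examples, the new learner $M'$ draws $n$ of them with replacement and applies $M$. The privacy calculation follows Bun et al. (2015).

Fix a test $E$ and two data sets differing at index $j$. Let $B\sim\mathrm{Bin}(n,1/n')$ be the number of times $j$ is drawn. Then
$$\mathbb EB\le\frac1{100\epsilon},\qquad\mathbb Ee^{\epsilon B}\le e^{0.02},\qquad\mathbb Ee^{-\epsilon B}\ge e^{-0.01}.$$

Let $q_k,q'_k$ be the probabilities that $E$ accepts on the two data sets, given $B=k$. Then $q_0=q'_0$. The draws for consecutive values of $k$ can be coupled to differ in one position. Hence
$$q_k\le e^{k\epsilon}q_0+\frac\delta\epsilon(e^{k\epsilon}-1),\qquad q'_k\ge e^{-k\epsilon}q_0-k\delta.$$
Averaging gives $\mathbb Eq_B\le e^{0.03}\,\mathbb Eq'_B+\delta/\epsilon$. So $M'$ is $(0.03,\delta/\epsilon)$-private.

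Now apply the accuracy guarantee of $M$ to the empirical distribution of the $n'$ examples. It shows that the expected loss of $M'$ on a uniformly chosen training example is at most $\min_{\mathcal C}R+1/20$.

Keep that example as the test point, and replace it in the training set by an independent one. The expected clipped loss becomes the clipped population risk. Since $0\le\bar\ell\le2$, privacy bounds this risk by $e^{0.03}(\min_{\mathcal C}R+1/20)+2\delta/\epsilon$. □
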